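# Online Stochastic Matching: A Level-Counting Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic dynamic matching, items of finitely many classes arrive at random and leave in pairs along the edges of a simple graph. The matching rates of stable policies lie in a polytope. For a stabilizable problem, Comte, Mathieu, Varma, and Bušić proved that their $\epsilon$-filtering policy comes within $O(\epsilon)$ of any given vertex of this polytope, with mean queue length $O(1/\epsilon)$ as $\epsilon\to0$. We give a short proof of their theorem in its full quantitative form, with constants at least as good. The proof rests on one observation: a queue that starts empty cannot cross a level downward more often than upward. Under match-the-longest, these inequalities telescope, which gives stability and the queue-length bound together. No drift computation, Hall theorem, Foster–Lyapunov criterion, or moment-bound theorem is needed. The only external results are the law of large numbers, the central limit theorem, and the ergodic theorem for Markov chains.

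## 1 Introduction.

Stochastic matching models describe systems, such as kidney exchanges, in which each participant waits for a compatible partner. The operator of such a system wants to favor valuable matches, but refusing the other matches makes participants wait longer.

We study this tension in the setting of Comte, Mathieu, Varma, and Bušić [3]. The item classes are the nodes of a simple graph $G$, and class $i$ arrives at rate $\lambda_i$. Two items may leave together if their classes are adjacent. Under a stable policy, the vector of long-run matching rates belongs to the polytope $\Pi_{\geqslant0}=\{\mu\geqslant0: A\mu=\lambda\}$, where $A$ is the incidence matrix of $G$.

### 1.1 Motivation.

A linear reward is maximized at a vertex $\mu$ of $\Pi_{\geqslant0}$, but using only the edges in the support of $\mu$ may make the system unstable. The $\epsilon$-filtering policy of [3] lets a random fraction $\epsilon$ of the items use every edge. It amounts to running match-the-longest (ML) on an augmented graph with two copies of each class. The main theorem of that paper [3, Theorem 1] bounds both the distance to $\mu$ and the mean queue length under this policy.

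The proof in [3, Appendix D.1] takes several pages and imports several theorems. We show that a direct count is enough.

### 1.2 Contributions.

We reprove [3, Theorem 1], stated below as Theorem 1. The policy, the augmented graph, and the plan of bounding its gap all come from [3]. The three steps of the proof change as follows.

| Step | Proof in [3] | Proof given here |
|---|---|---|
| Stability and queue bound for ML | Quadratic drift, a flow built in each state by the weighted Hall theorem, Foster–Lyapunov criterion, moment-bound theorem | One telescoping count of level crossings (Lemma 2) |
| Gap of the augmented graph | A four-term identity in two node sets, bounded in four cases | An independent set either contains both copies of each of its classes or misses one (Lemma 3) |
| Distance to the vertex | Conservation on the augmented graph, injectivity of the support, a perturbed system solved by pseudoinverse | The mass outside the support is a norm on $\ker A$ (Section 4.3) |

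The first row is the main simplification. The proof is contained in Sections 3 and 4, and it quotes no result on matching models.

For completeness, Section 5 also recovers the characterization of stabilizability and the lower bound of [3]. Theorem 1 does not depend on that section.

### 1.3 State of the art.

**Match-the-longest.** Mairesse and Moyal [10] introduced the model. They proved that the independent-set condition is necessary for stability, and sufficient under ML. Lemma 1 is their necessity result, with essentially their argument.

The closest work to Lemma 2 is that of Jonckheere, Moyal, Ramírez, and Soprano-Loto [6]. For connected graphs and uniform tie-breaking, the inequality in Lemma 2 is a special case of their Corollary 3.9. They derive it from the drift of a quadratic function, which they estimate by grouping the queues by decreasing length, in a framework that also allows rewards and noise. Our contribution to Lemma 2 is therefore its proof. Quadratic drift also underlies the analyses of longest-queue policies by Kerimov, Ashlagi, and Gurvich [8] and by He, Wei, and Xu [4].

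**Hypergraphs and lower bounds.** Mathieu [11] and Nguyen and Bušić [13] extend the characterization of stabilizability to hypergraphs, using policies other than ML. The stability proof of [13] also avoids the Foster–Lyapunov criterion, but it concerns a policy that postpones matches and performs them in batches. The first-moment lower bound conjectured in [3] was proved in [11, Corollary 5.5].

**Level counting.** Balancing the crossings of a cut is a classical technique for birth-and-death processes [7]. Tracking the queues of length at least $h$ is standard in load balancing [12, 15, 9]. We borrow both ideas. We are not aware of an earlier use of them to analyze ML.

### 1.4 Outline.

**Section 2** defines the model. **Section 3** analyzes ML by level counting. **Section 4** states and proves the main theorem. **Section 5** gives three complements, which are proved in **Appendix A**.

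## 2 Stochastic dynamic matching.

### 2.1 Compatibility graph and arrival process.

Let $G=(V,E)$ be a simple graph with $n$ nodes, and let $A$ be its node–edge incidence matrix. The classes arrive as independent Poisson processes with rates $\lambda_i>0$. We write
$$\lambda(K)=\sum_{i\in K}\lambda_i,\qquad \Lambda=\lambda(V),\qquad \lambda_{\min}=\min_{i\in V}\lambda_i .$$
Time is counted in arrivals. The successive classes $I_0,I_1,\dots$ are thus i.i.d. with law $\lambda/\Lambda$.

For $K\subseteq V$, let $V_G(K)$ be the set of nodes that have a neighbor in $K$. Independent sets are non-empty by convention. The *gap* of the problem $(G,\lambda)$, called the complete resource pooling gap in [3], is
$$\delta(G,\lambda)=\min_{K\text{ independent in }G}\big\{\lambda(V_G(K))-\lambda(K)\big\}.$$

### 2.2 Policy and matching dynamics.

Let $Q_t\in\mathbb N^V$ be the vector of queue lengths after $t$ arrivals, with $Q_0=0$. A *policy* $\Phi$ either queues the incoming item or matches it with a waiting item of an adjacent class. It may use randomization and a countable state that determines $Q_t$. As in [3], the state process is required to be an irreducible Markov chain.

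The ML policy matches the incoming item with an item from a longest adjacent queue. It queues the item only if all adjacent queues are empty. Ties are broken by any fixed, possibly randomized, function of $Q_t$ and $I_t$. The state of ML is $Q_t$, and its state space is the set of vectors reachable from $0$. Under ML, two adjacent queues are never non-empty at the same time.

### 2.3 Performance.

A policy is *stable* if its chain is positive recurrent. In that case, $Q$ denotes the stationary queue-length vector. The problem $(G,\lambda)$ is *stabilizable* if some policy is stable.

We use the following form of the ergodic theorem [14, Theorems 1.7.7 and 1.10.2]. For an irreducible chain $(S_t)$ on a countable set and each state $s$,
$$\frac1T\sum_{t<T}\mathbb P(S_t=s)\xrightarrow[T\to\infty]{}\pi(s),\tag{1}$$
where $\pi$ is the stationary distribution if the chain is positive recurrent, and $\pi\equiv0$ otherwise.

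Let $M_{t,k}$ be the number of matches along edge $k$ during the first $t$ arrivals. The *matching rates* of a stable policy are the almost sure ergodic limits $\mu_k(\Phi)=\Lambda\lim_t M_{t,k}/t$. Each time the system empties, all past arrivals have been matched. Taking limits along these times gives the conservation equation $A\mu(\Phi)=\lambda$. Hence $\mu(\Phi)$ belongs to
$$\Pi_{\geqslant0}=\{\mu\in\mathbb R_{\geqslant0}^E: A\mu=\lambda\}.$$

A *vertex* is an extreme point of this polytope. The *support graph* of $\mu\in\Pi_{\geqslant0}$ is $G^\star=(V,E^\star)$, where $E^\star=\{k\in E:\mu_k>0\}$. We set $\mu_{i,j}=0$ if $\{i,j\}\notin E$.

## 3 Stabilizability and level counting.

### 3.1 Necessity of a positive gap.

**Lemma 1** ([10]). *If $(G,\lambda)$ is stabilizable, then $\delta(G,\lambda)>0$.*

*Proof.* Suppose that $\lambda(K)\geqslant\lambda(V_G(K))$ for some independent set $K$. Among the first $t$ arrivals, let $X_t$ be the number with class in $K$ minus the number with class in $V_G(K)$. Each matched item from $K$ has its own partner from $V_G(K)$, so $\|Q_t\|_1\geqslant X_t$ under every policy.

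The steps of the random walk $X$ are bounded, have non-negative mean, and equal $1$ with positive probability. By the law of large numbers (positive mean) or the central limit theorem (zero mean), $\liminf_t\mathbb P(X_t>c)\geqslant\frac12$ for every $c$. The limit $\pi$ in (1) therefore gives mass at most $\frac12$ to every finite set of states, so no policy is stable. $\square$

### 3.2 Level counting for match-the-longest.

**Lemma 2.** *If $\delta=\delta(G,\lambda)>0$, then ML is stable and*
$$\mathbb E\|Q\|_\infty\leqslant\frac{\Lambda}{2\delta}.$$

*Proof.* Fix $T\geqslant1$. For $h\geqslant1$, consider the first $T$ arrivals and let

- $a_h$ be the expected number that join a queue of length at least $h$;
- $b_h$ be the expected number that take their partner from a queue of length at least $h$.

Lengths are measured just before the arrival. A queue starts empty, so it moves from $\ell+1$ to $\ell$ at most as often as from $\ell$ to $\ell+1$. Also, each match uses two items. Thus
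$$b_{h+1}\leqslant a_h\qquad\text{and}\qquad b_1\leqslant T/2.\tag{2}$$

The set $H_{t,h}=\{i\in V:Q_{t,i}\geqslant h\}$ is empty or independent. The arrival $I_t$ is counted in $a_h$ exactly when $I_t\in H_{t,h}$, because the neighbors of a non-empty queue are empty. It is counted in $b_h$ exactly when $I_t\in V_G(H_{t,h})$, because ML serves a longest adjacent queue. Since $I_t$ is independent of $Q_t$,
$$b_h-a_h=\frac1\Lambda\sum_{t<T}\mathbb E\big[\lambda(V_G(H_{t,h}))-\lambda(H_{t,h})\big]\geqslant\frac\delta\Lambda\sum_{t<T}\mathbb P(\|Q_t\|_\infty\geqslant h).\tag{3}$$
All these quantities vanish for $h>T$. Summing over $h$ and using (2), we obtain
$$\frac\delta\Lambda\sum_{t<T}\mathbb E\|Q_t\|_\infty\leqslant\sum_{h\geqslant1}(b_h-b_{h+1})=b_1\leqslant\frac T2.\tag{4}$$

It remains to let $T\to\infty$. As $\delta>0$, no node is isolated. From any non-zero state, some arrival therefore decreases $\|Q_t\|_1$, so $0$ is reachable and the chain is irreducible. By (4) and Markov's inequality, the finite set $\{q:\|q\|_\infty\leqslant\Lambda/\delta\}$ has time-averaged probability at least $\frac12$. Hence $\pi\not\equiv0$ in (1), and the chain is positive recurrent. The stated bound follows from (1), (4), and Fatou's lemma. $\square$

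**Example 1** (Triangle). On a triangle with unit rates, $\Lambda=3$ and $\delta=1$. The process $\|Q_t\|_\infty$ is a birth-and-death chain, with stationary probability $\frac34\,2^{-h}$ at each $h\geqslant1$. Its mean is $\frac32$, so the bound of Lemma 2 is attained.

**Remark 1.** The total slack discarded in (4) is $\sum_{h\geqslant1}(a_h-b_{h+1})=\mathbb E\sum_i\binom{Q_{T,i}}2$. This explains why quadratic functions work in [3, 6]. At a single level, the comparison of arrivals with departures is just the definition of $\delta$, so no flow has to be constructed.

## 4 Stable policy optimization.

### 4.1 $\epsilon$-filtering policy.

Fix a vertex $\mu$ of $\Pi_{\geqslant0}$ with support graph $G^\star=(V,E^\star)$, and let $0<\epsilon<1$. Following [3], each item is independently *marked* (label $-$) with probability $\epsilon$, and is otherwise unmarked (label $+$). Class $i$ thus splits into two *types* $i^-$ and $i^+$, with rates
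$$\lambda'_{i^-}=\epsilon\lambda_i,\qquad\lambda'_{i^+}=(1-\epsilon)\lambda_i.$$

The *augmented graph* $G'$ has these $2n$ types as its nodes. A type of class $i$ and a type of class $j$ are adjacent if $\{i,j\}\in E^\star$, or if $\{i,j\}\in E$ and at least one of the two types is marked.

The $\epsilon$-filtering ML policy $\Phi_\epsilon$ runs ML on $(G',\lambda')$. It is a policy for $(G,\lambda)$ whose state is the vector $Q'_t$ of queue lengths by type, and $Q_{t,i}=Q'_{t,i^-}+Q'_{t,i^+}$.

**Theorem 1** ([3, Theorem 1]). *Assume that $(G,\lambda)$ is stabilizable, and let $\mu$ be a vertex of $\Pi_{\geqslant0}$ with support graph $G^\star$. Then $\Phi_\epsilon$ is stable for every $\epsilon\in(0,1)$. Moreover, for every $\epsilon\in(0,\frac12]$,*
$$\|\mu(\Phi_\epsilon)-\mu\|_1\leqslant C_2\,\epsilon,\qquad
\mathbb E\Big[\sum_{i\in V}Q_i\Big]\leqslant\frac{C_1}{\min\{\epsilon\lambda_{\min}+\delta(G^\star,\lambda),\ \delta(G,\lambda)\}},$$
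*where $C_1=n\Lambda$, the constant $C_2$ does not depend on $\epsilon$, and the denominator is positive.*

The statement in [3] also assumes that $G$ is surjective-only, meaning that $A$ is surjective and not injective. We do not use this assumption.

### 4.2 Gap of the augmented graph.

The following inequality is [3, Lemma 2]. We prove it directly.

**Lemma 3.** *With $\bar\epsilon=\min\{\epsilon,1-\epsilon\}$, we have*
$$\delta(G',\lambda')\geqslant\min\{\bar\epsilon\lambda_{\min}+\delta(G^\star,\lambda),\ \delta(G,\lambda)\}.$$

*Proof.* Let $J$ be an independent set of $G'$, and let $K\subseteq V$ be the set of classes with at least one type in $J$.

*Suppose that $J$ contains both types of every class of $K$.* Then $\lambda'(J)=\lambda(K)$. Marked types may use every edge of $G$. Hence $K$ is independent in $G$, and $V_{G'}(J)$ contains both types of every class of $V_G(K)$. This gives
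$$\lambda'(V_{G'}(J))-\lambda'(J)\geqslant\lambda(V_G(K))-\lambda(K)\geqslant\delta(G,\lambda).$$

*Suppose instead that a type is missing.* Then $\lambda'(J)\leqslant\lambda(K)-\bar\epsilon\lambda_{\min}$. All types may use the edges of $G^\star$. Hence $K$ is independent in $G^\star$, and $V_{G'}(J)$ contains both types of every class of $V_{G^\star}(K)$. This gives
$$\lambda'(V_{G'}(J))-\lambda'(J)\geqslant\delta(G^\star,\lambda)+\bar\epsilon\lambda_{\min}.\qquad\square$$

### 4.3 Proof of Theorem 1.

**Stability and queue length.** Let $K$ be independent in $G^\star$. Summing the equations $A\mu=\lambda$ over $V_{G^\star}(K)$ and over $K$, and subtracting, gives
$$\lambda(V_{G^\star}(K))-\lambda(K)=\sum_{j\in V_{G^\star}(K)}\ \sum_{i\notin K}\mu_{i,j}\geqslant0.\tag{5}$$
So $\delta(G^\star,\lambda)\geqslant0$, while $\delta(G,\lambda)>0$ by Lemma 1. Lemma 3 then gives $\delta(G',\lambda')>0$ for every $\epsilon\in(0,1)$.

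We apply Lemma 2 to $(G',\lambda')$, whose total rate is $\Lambda$. It shows that $\Phi_\epsilon$ is stable and that
$$\mathbb E\Big[\sum_{i\in V}Q_i\Big]\leqslant2n\,\mathbb E\|Q'\|_\infty\leqslant\frac{n\Lambda}{\delta(G',\lambda')}.$$
For $\epsilon\leqslant\frac12$ we have $\bar\epsilon=\epsilon$, and Lemma 3 yields the claimed bound.

**Matching rates.** The seminorm $N(x)=\sum_{k\notin E^\star}|x_k|$ is a norm on $\ker A$. Indeed, if $Ax=0$ and $N(x)=0$, then $\mu\pm sx\in\Pi_{\geqslant0}$ for small $s>0$, which forces $x=0$ because $\mu$ is a vertex. Since $\ker A$ has finite dimension, there is $\kappa>0$, depending only on $G$ and $E^\star$, such that $\|x\|_1\leqslant\kappa N(x)$ on $\ker A$.

Take $x=\mu(\Phi_\epsilon)-\mu\in\ker A$. Then $N(x)$ is the total rate of matches outside $E^\star$. Each such match consumes a marked item, and marked items arrive at rate $\epsilon\Lambda$. Therefore
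$$\|\mu(\Phi_\epsilon)-\mu\|_1\leqslant\kappa\Lambda\epsilon,$$
and we take $C_2=\kappa\Lambda$. $\square$

**Remark 2** (Constants). The proof in [3] gives $C_1=n\Lambda$ and $C_2=(2+2\|P\|_{1\to1})\Lambda$, where $P$ is the pseudoinverse, here a left inverse, of the incidence matrix $A^\star$ of $G^\star$. Our constants are no larger. If $x\in\ker A$ has restriction $x^\star$ to $E^\star$, then $\|A^\star x^\star\|_1\leqslant2N(x)$ and $x^\star=PA^\star x^\star$. We may therefore take $\kappa=1+2\|P\|_{1\to1}$. The norm comparison itself is an elementary instance of Hoffman's error bound [5].

## 5 Extensions of our results.

The following statements are proved in Appendix A.

### 5.1 Characterization of stabilizability.

Lemmas 1 and 2 and identity (5) also give a self-contained proof of [3, Proposition 3], parts of which are due to [10, 2, 1]. As in [3], a graph is called *surjective* if none of its connected components is bipartite.

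**Proposition 1.** *The following conditions are equivalent:*

1. *$(G,\lambda)$ is stabilizable.*
2. *$\delta(G,\lambda)>0$.*
3. *$G$ is surjective, and some $\mu\in\Pi_{\geqslant0}$ has all its coordinates positive.*
4. *Some $\mu\in\Pi_{\geqslant0}$ has a surjective support graph.*

### 5.2 Lower bound at an injective-only vertex.

A vertex is *injective-only* if $|E^\star|<n$. At such a vertex, the order $1/\epsilon$ in Theorem 1 cannot be improved. This fact is due to Mathieu [11, Corollary 5.5]. We include a short proof and claim no novelty for it.

**Proposition 2.** *Let $\mu$ be an injective-only vertex. There is $\sigma>0$ such that, for every $\gamma>0$, every stable policy $\Phi$ with $\|\mu(\Phi)-\mu\|_1\leqslant\gamma$ satisfies*
$$\mathbb E\|Q\|_1\geqslant\frac\sigma{4\gamma}-\frac12.$$

Integer vectors satisfy $\|q\|_2^2\geqslant\|q\|_1$. Hence this contains the bound $\mathbb E\|Q\|_2^2=\Omega(1/\gamma)$, as $\gamma\to0$, of [3, Theorem 2].

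### 5.3 Geometric tails.

In [6], higher moments are controlled with additional Lyapunov functions. Here they follow from the inequalities already used for the mean.

**Proposition 3.** *If $\delta=\delta(G,\lambda)>0$ and $B=\Lambda/(2\delta)$, then under ML,*
$$\mathbb E\big[(\|Q\|_\infty-h)^+\big]\leqslant B\Big(\frac B{B+1}\Big)^h,\qquad h\in\mathbb N.$$
*In particular, $\mathbb E\|Q\|_\infty^2\leqslant2B(B+1)$.*

Consider a stabilizable problem and an injective-only vertex. Theorem 1 and Proposition 2 give $\mathbb E\|Q\|_1=\Theta(1/\epsilon)$ under $\Phi_\epsilon$, as $\epsilon\to0$. Proposition 3 applied to $(G',\lambda')$, together with the inequality $\mathbb E\|Q\|_2^2\geqslant(\mathbb E\|Q\|_1)^2/n$, then gives $\mathbb E\|Q\|_2^2=\Theta(1/\epsilon^2)$.

## References

[1] J. Begeot, I. Marcovici, and P. Moyal. Stability regions of systems with compatibilities and ubiquitous measures on graphs. *Queueing Systems*, 2023.

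[2] C. Comte. Stochastic non-bipartite matching models and order-independent loss queues. *Stochastic Models*, 2022. arXiv:2012.00851.

[3] C. Comte, F. Mathieu, S. M. Varma, and A. Bušić. Online stochastic matching: A polytope perspective. arXiv:2112.14457. Numbering refers to the revised version.

[4] S. He, Y. Wei, and J. Xu. Longest-queue policies in dynamic matching with abandonments. arXiv:2611.01431, 2026.

[5] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 1952.

[6] M. Jonckheere, P. Moyal, C. Ramírez, and N. Soprano-Loto. Generalized max-weight policies in stochastic matching. arXiv:2011.04535, 2020.

[7] F. P. Kelly. *Reversibility and Stochastic Networks*. Wiley, 1979.

[8] S. Kerimov, I. Ashlagi, and I. Gurvich. On the optimality of greedy policies in dynamic matching. *Operations Research*, 2025.

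[9] M. J. Luczak and C. McDiarmid. On the maximum queue length in the supermarket model. *Annals of Probability*, 2006. arXiv:math/0605639.

[10] J. Mairesse and P. Moyal. Stability of the stochastic matching model. *Journal of Applied Probability*, 2016. arXiv:1404.6677.

[11] F. Mathieu. Online stochastic matchings: Stability on hypergraphs. arXiv:2607.18935, 2026.

[12] M. Mitzenmacher. The power of two choices in randomized load balancing. *IEEE Transactions on Parallel and Distributed Systems*, 2001.

[13] D. D. Nguyen and A. Bušić. Stability in stochastic hypergraph matching IV: NCOND and general-weight case revisited. arXiv:2612.25965, 2026.

[14] J. R. Norris. *Markov Chains*. Cambridge University Press, 1997.

[15] N. D. Vvedenskaya, R. L. Dobrushin, and F. I. Karpelevich. Queueing system with selection of the shortest of two queues: An asymptotic approach. *Problems of Information Transmission*, 1996.

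## A Supplementary material of Section 5.

### A.1 Proof of Proposition 1.

Lemmas 1 and 2 show that conditions 1 and 2 are equivalent. Condition 3 trivially implies condition 4.

*Condition 2 implies condition 3.* No node is isolated. The two parts of a bipartite component would be independent sets, each the neighbor set of the other, and so each would have a strictly larger rate than the other. Hence $G$ is surjective. By Lemma 2, ML is stable, so the empty state has positive stationary probability. From that state, consecutive arrivals of adjacent classes $i$ and $j$ are matched together. All the matching rates of ML are therefore positive.

*Condition 4 implies condition 2.* Identity (5) holds for every $\mu\in\Pi_{\geqslant0}$. Let $K$ be independent in $G$, and hence in $G^\star$. If the sum in (5) were zero, every edge of $G^\star$ meeting $K\cup V_{G^\star}(K)$ would join $K$ to $V_{G^\star}(K)$. The graph $G^\star$ would then have a bipartite component. Thus $\lambda(V_G(K))\geqslant\lambda(V_{G^\star}(K))>\lambda(K)$. $\square$

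### A.2 Proof of Proposition 2.

We use the imbalance process of [3]. Its square is replaced by absolute values, as in the discrete Tanaka formula.

Since $|E^\star|<n$, some component of $G^\star$ is a tree. Let $V_+$ and $V_-$ be its parts. The equation $A\mu=\lambda$ gives $\lambda(V_+)=\lambda(V_-)$, and we call this positive number $\sigma$. The vector $y=\mathbf 1_{V_+}-\mathbf 1_{V_-}$ satisfies $y_i+y_j=0$ for every $\{i,j\}\in E^\star$.

We may assume that $\mathbb E\|Q\|_1<\infty$. Start the chain in its stationary distribution, and set $W_t=\langle y,Q_t\rangle$. Then
$$W_1=W_0+\xi-\eta,$$
where $\xi=y_{I_0}$, and $\eta$ equals $y_i+y_j$ if a match along $\{i,j\}$ occurs and $0$ if no match occurs.

The variable $\xi$ is independent of $W_0$. It takes each of the values $\pm1$ with probability $\sigma/\Lambda$, and is $0$ otherwise. A match outside $E^\star$ has probability at most $\gamma/\Lambda$, so $\mathbb E|\eta|\leqslant2\gamma/\Lambda$.

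For an integer $z$, we have $|z+1|+|z-1|-2|z|=2\cdot\mathbf 1\{z=0\}$. By stationarity, every integer $w$ therefore satisfies
$$\frac{2\sigma}\Lambda\,\mathbb P(W_0=w)=\mathbb E|W_0+\xi-w|-\mathbb E|W_0-w|=\mathbb E|W_1+\eta-w|-\mathbb E|W_1-w|\leqslant\frac{2\gamma}\Lambda.$$
With $p=\gamma/\sigma$, it follows that $\mathbb P(|W_0|\leqslant x)\leqslant(2x+1)p$ for all $x\geqslant0$. Hence
$$\mathbb E\|Q\|_1\geqslant\mathbb E|W_0|\geqslant\int_0^{1/(2p)}\big(1-(2x+1)p\big)\,dx=\frac1{4p}-\frac12.\qquad\square$$

### A.3 Proof of Proposition 3.

We keep the notation of the proof of Lemma 2 and set $\rho=B/(B+1)$. An independent set $K$ is disjoint from $V_G(K)$ and has a smaller rate, so $\lambda(K)\leqslant\Lambda/2$. It follows that
$$\lambda(V_G(K))\geqslant\lambda(K)+\delta\geqslant\lambda(K)/\rho.$$
Applying this to the sets $H_{t,h}$ gives $a_h\leqslant\rho\,b_h$. By (2), we get $b_{h+1}\leqslant\rho^hT/2$ for all $h\geqslant0$.

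Summing (3) over the levels above $h$ only, we obtain
$$\frac\delta\Lambda\sum_{t<T}\mathbb E\big[(\|Q_t\|_\infty-h)^+\big]\leqslant b_{h+1}\leqslant\rho^h\,\frac T2.$$
The first claim follows from (1) and Fatou's lemma. The second follows by summing over $h$, because $m^2\leqslant2\sum_{h\geqslant0}(m-h)^+$ for every $m\in\mathbb N$. $\square$
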